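\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fx}{\mathbf{x}}
\newcommand{\fu}{\mathbf{u}}
\newcommand{\fv}{\mathbf{v}}
\newcommand{\fq}{\mathbf{q}}
\newcommand{\mA}{\mathrm{A}}
\newcommand{\mB}{\mathrm{B}}
\newcommand{\mL}{\mathrm{L}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\prT}{\mathcal{T}}
\newcommand{\prB}{\mathcal{B}}
\newcommand{\prE}{\mathcal{E}}
\newcommand{\FT}{\mathcal{F}}
\newcommand{\Op}{\mathcal{U}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\begin{document}

\title{On Landau's eigenvalue theorem and\\ truncated plane waves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An elementary proof is given of Franceschetti's extension of Landau's eigenvalue theorem. The theorem counts, to first order, the eigenvalues of a time-frequency limiting operator above a fixed level $0<\epsilon<1$, when two sets of finite measure are scaled by invertible matrices $\mA$ and $\mB$ such that $\mB\tp\mA$ expands without bound in all directions. The count is written as an integral over truncated plane waves, and the integrand is controlled by one Rayleigh quotient. Neither the sum of the eigenvalues nor the sum of their squares is evaluated, so Mercer's theorem and the theory of trace-class and Hilbert--Schmidt operators are not needed. Under the same assumptions, the argument also shows that the total energy of the leading eigenfunctions is asymptotically uniform over the band.
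\end{abstract}

\section{Introduction}
Why does the number of degrees of freedom of a signal equal the product of its duration and its bandwidth? There is a familiar intuitive answer. A plane wave observed over a large region passes through an ideal filter almost unchanged if its frequency is in the band, and is almost annihilated otherwise. Counting the large eigenvalues of the filtering operation should then amount to measuring the band. In this paper we make this reasoning exact, and find that it gives a complete proof in three short steps.

The eigenvalue problem goes back to Slepian, Pollak and Landau~\cite{SP,LP}. Landau~\cite{Landau} found the first order count in any dimension when one of the two support sets is dilated uniformly. Franceschetti~\cite[Theorem~3]{F} extended it to linear scalings of both sets, in order to count the degrees of freedom of electromagnetic fields on a cut-set. This is the theorem we prove. The finer question of how many eigenvalues lie between the clusters at zero and one is studied in~\cite{LW,Israel,MRS,KL}, and we do not address it.

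The proofs in~\cite{Landau,F} evaluate the traces of the operator and of its square, show that the two agree to first order, and convert this information into a count. The shortest versions of this argument that we know are those of Hughes, Israel and Mayeli~\cite[Lemma~1.1, Prop.~1.2]{HIM} and of Alvarez, Camper and Mitkovski~\cite[Theorem~2.2]{ACM}; see also~\cite[Lemma~3.3]{AGR}. Another route, due to Camper and Mitkovski~\cite{CM}, uses the Berezin--Lieb trace inequalities and approximation by differences of convex functions. We dispense with both traces by one observation. The Rayleigh quotient of a truncated plane wave is typically near zero or one, and these are the \emph{endpoints} of an interval containing the spectrum. The quotient alone therefore tells us how much of the wave lies in the span of the leading eigenfunctions, with an error that is integrable over all frequencies.

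Each ingredient has antecedents. Expressing a dimension as the integral of the squared projections of plane waves is a device used by Li and Yau~\cite{LY}, and by Nitzan and Olevskii~\cite{NO} to simplify Landau's density theorems for sampling and interpolation. The Rayleigh quotient is Berezin's covariant symbol~\cite{Berezin}, and its convergence is the usual Fej\'er kernel argument. Two results are closest to our comparison step. Israel's lemma~\cite[Lemma~1]{Israel}, \cite[Lemma~3.1]{MRS} bounds the number of intermediate eigenvalues by testing a spectral projection on wave packets. In~\cite[Theorem~2.6]{ACM}, a variance bound for coherent states gives a local limit on compact sets, for continuous symbols and continuous functions of the operator. Our contribution is the short path from these ideas to the full eigenvalue count.

Section~\ref{sec:results} states the theorems. Section~\ref{sec:application} applies them and compares our argument with the trace method. Section~\ref{sec:conc} concludes. The complete proof is in the Appendix.

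\section{Statement of the results}
\label{sec:results}
Throughout, $P$ and $Q$ are fixed measurable subsets of $\R^N$ whose Lebesgue measures $m(P)$ and $m(Q)$ are finite. We work in the complex space $L^2(\R^N)$, with norm $\|\cdot\|$, inner product $\langle f,g\rangle=\int f\bar g$, and Fourier transform
\begin{equation}
\FT f(\fu)=\int_{\R^N} f(\fx)\exp(-i\fx\cdot\fu)\,d\fx .
\end{equation}
Parseval's theorem reads $\|\FT f\|^2=(2\pi)^N\|f\|^2$. Time limiting and band limiting are the orthogonal projections
\begin{equation}
\prT_P f=\one_P f,\qquad \prB_Q f=\FT^{-1}\one_Q\FT f ,
\end{equation}
where $\one$ denotes an indicator function.

For invertible real $N\times N$ matrices $\mA$ and $\mB$, let
\begin{equation}
\Op=\prT_{\mA P}\,\prB_{\mB Q}\,\prT_{\mA P}.
\end{equation}
This operator is self-adjoint, with spectrum in $[0,1]$. We write $N_{\mA,\mB}(\epsilon)$ for the number of its eigenvalues in $[\epsilon,1]$, counted with multiplicity, and $|\mA|$ for the absolute value of the determinant of $\mA$. The classical statement concerns multiples of the identity matrix $\mathrm{I}$.

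\begin{thm}[Landau~\cite{Landau}]
\label{th:landau}
For each fixed $0<\epsilon<1$,
\begin{equation}
\lim_{\beta\to\infty}\frac{N_{\beta\mathrm{I},\mathrm{I}}(\epsilon)}{\beta^N}=(2\pi)^{-N}m(P)\,m(Q).
\end{equation}
\end{thm}

Now let $\mA=\mA(\tau)$ and $\mB=\mB(\rho)$, and take all limits as $(\tau,\rho)\to(\tau_0,\rho_0)$. The number of parameters plays no role. With $U$ the Euclidean unit ball of $\R^N$, the scaling condition is
\begin{equation}
\lim \mB\tp\mA\,U=\R^N ,
\label{eq:cond}
\end{equation}
meaning that every point of $\R^N$ eventually belongs to $\mB\tp\mA U$.

\begin{thm}[Franceschetti~\cite{F}]
\label{th:main}
Let $P$ and $Q$ have finite measure, and let the invertible matrices $\mA$ and $\mB$ satisfy~\eqref{eq:cond}. For each fixed $0<\epsilon<1$,
\begin{equation}
\lim\frac{N_{\mA,\mB}(\epsilon)}{|\mA|\,|\mB|}=(2\pi)^{-N}m(P)\,m(Q).
\label{eq:main}
\end{equation}
\end{thm}

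Theorem~\ref{th:landau} is the case $\mA=\beta\mathrm{I}$, $\mB=\mathrm{I}$, and the planar result \cite[Theorem~2]{F} is the case $\mA=\operatorname{diag}(\tau,1)$, $\mB=\operatorname{diag}(1,\rho)$. The statement in~\cite{F} assumes boundaries of measure zero, and a footnote there points to an approximation argument for the general case. Boundaries do not enter our proof.\footnote{Finite measure is assumed tacitly in~\cite{F}. If one set has infinite measure, the other has positive measure, and $\Op$ remains compact, then \eqref{eq:main} holds with an infinite limit. Indeed, passing to subsets cannot increase the singular values of $\prB_{\mB Q}\prT_{\mA P}$, and Theorem~\ref{th:main} applies to all subsets of finite measure.}

We obtain Theorem~\ref{th:main} by integrating a statement about eigenfunctions. Suppose $m(P)>0$, and let $\{\varphi_k\}$ be an orthonormal basis for the span of the eigenfunctions with eigenvalues in $[\epsilon,1]$. Their combined energy spectrum, rescaled, is
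\begin{equation}
s(\fq)=\frac{1}{m(\mA P)}\sum_k|\FT\varphi_k(\mB\fq)|^2,\qquad \fq\in\R^N .
\label{eq:s}
\end{equation}

\begin{thm}
\label{th:local}
Under the assumptions of Theorem~\ref{th:main}, and with $m(P)>0$,
\begin{equation}
\lim\int_{\R^N}|s(\fq)-\one_Q(\fq)|\,d\fq=0 .
\end{equation}
\end{thm}

Statements of this kind are known for accumulated spectrograms~\cite[Theorem~1.3]{AGR} and for Slepian sequences~\cite{AR}. In~\cite{AGR} the eigenvalue count comes first, and the behavior of the eigenfunctions is deduced from it. Our simplification comes from taking the opposite order.

\section{Application of the results}
\label{sec:application}

\subsection{The number of degrees of freedom in a sub-band}
For a measurable set $R\subset\R^N$, let
\begin{equation}
N_{\mA,\mB}(\epsilon;R)=\sum_k\|\prB_{\mB R}\,\varphi_k\|^2 .
\end{equation}
Here each leading eigenfunction is counted with the fraction of its energy that lies in the sub-band $\mB R$. By Parseval's theorem and~\eqref{eq:s}, this number equals $(2\pi)^{-N}m(P)|\mA||\mB|\int_R s$. Under the assumptions of Theorem~\ref{th:local} we then have, uniformly in $R$,
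\begin{equation}
\lim\frac{N_{\mA,\mB}(\epsilon;R)}{|\mA|\,|\mB|}=(2\pi)^{-N}m(P)\,m(Q\cap R).
\label{eq:subband}
\end{equation}

\subsection{Circular cut-sets}
Take the model of~\cite[Sec.~III-B]{F} for a field of bandwidth $\Omega$, observed for a time $T$ on a circle of normalized radius $r$. Its support sets are $\mA P$ and $\mB Q$, where
\begin{align}
P&=[-\tfrac12,\tfrac12]\times[-\pi,\pi], & \mA&=\operatorname{diag}(T,1),\nonumber\\
Q&=\{\fq:|q_2|\le|q_1|\le1\}, & \mB&=\operatorname{diag}(\Omega,\Omega r).
\end{align}
Condition~\eqref{eq:cond} holds when $\Omega T\to\infty$ and $\Omega r\to\infty$. For $0<\theta\le1$, the strip $R=\{|q_1|\le\theta\}$ selects the frequencies up to $\theta\Omega$, and $m(Q\cap R)=2\theta^2$. In this regime \eqref{eq:subband} gives
\begin{equation}
N_{\mA,\mB}(\epsilon;R)=\frac{T}{\pi}\int_0^{\theta\Omega}2r\omega\,d\omega+o(\Omega^2rT).
\end{equation}
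The frequency-by-frequency heuristic of~\cite[Sec.~III-C]{F} is shown there to give the correct total. Within the same model, we see that it also gives the correct share of each sub-band.

\subsection{Comparison with the trace method}
In its compact form~\cite{HIM}, the trace method evaluates $\operatorname{tr}\Op$ by Mercer's theorem. It then factors $\Op-\Op^2$, and evaluates its trace as a squared Hilbert--Schmidt norm by integrating a kernel. Finally, it sums a quadratic inequality over the whole spectrum. Here these steps are replaced by Parseval's theorem for the leading eigenfunctions (Lemma~\ref{l1}) and by the splitting of one vector into two orthogonal parts (Lemma~\ref{l2}). The kernel and the square of $\Op$ never appear.

The passage to the limit (Lemma~\ref{l3}) is common to both approaches. Up to normalization and an exchange of the two sets, the integral on the right of~\eqref{eq:fejer} is the one that represents $\operatorname{tr}(\Op-\Op^2)$ in~\cite[Prop.~1.2]{HIM}. Thus we do not improve the known error terms. We reach them with fewer tools, and obtain Theorem~\ref{th:local} along the way.

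\section{Concluding remarks}
\label{sec:conc}
Truncated plane waves are not mutually orthogonal, and in general they are not eigenfunctions. Neither property is needed for counting. Parseval's theorem takes the place of orthogonality, and a Rayleigh quotient near zero or one takes the place of the eigenvalue equation. The error bound so obtained grows like $1/\min(\epsilon,1-\epsilon)$. Bounds with only logarithmic factors in $\epsilon$ are obtained for regular sets by more elaborate methods~\cite{Israel,MRS,KL}.

\appendix[Proof of Theorems~\ref{th:main} and~\ref{th:local}]
If $m(P)=0$, then $\Op=0$ and there is nothing to prove. Otherwise, consider the truncated plane waves of unit norm
\begin{equation}
e_\fq(\fx)=m(\mA P)^{-1/2}\,\one_{\mA P}(\fx)\exp(i\fx\cdot\mB\fq),\qquad\fq\in\R^N .
\end{equation}
Let $\prE$ be the spectral projection of $\Op$ for the interval $[\epsilon,1]$, so that $\{\varphi_k\}$ is an orthonormal basis of its range. Since $\epsilon>0$, each $\varphi_k$ lies in the range of $\Op$ and therefore vanishes outside $\mA P$. Hence \eqref{eq:s} reads
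\begin{equation}
s(\fq)=\sum_k|\langle\varphi_k,e_\fq\rangle|^2=\|\prE e_\fq\|^2 .
\end{equation}
We compare this with the Rayleigh quotient
\begin{equation}
a(\fq)=\langle\Op e_\fq,e_\fq\rangle=\|\prB_{\mB Q}\,e_\fq\|^2 .
\end{equation}

\begin{lem}
\label{l1}
$\displaystyle\frac{N_{\mA,\mB}(\epsilon)}{|\mA|\,|\mB|}=(2\pi)^{-N}m(P)\int_{\R^N}s(\fq)\,d\fq$.
\end{lem}

\begin{lem}
\label{l2}
$\displaystyle|s-\one_Q|\le\frac{|a-\one_Q|}{\min(\epsilon,1-\epsilon)}$ at every point of $\R^N$.
\end{lem}

\begin{lem}
\label{l3}
If \eqref{eq:cond} holds, then $a\to\one_Q$ in $L^1(\R^N)$.
\end{lem}

Lemmas~\ref{l2} and~\ref{l3} give Theorem~\ref{th:local}. In particular $\int s\to m(Q)$, and Lemma~\ref{l1} gives Theorem~\ref{th:main}.

\begin{proof}[Proof of Lemma~\ref{l1}]
By Parseval's theorem, each of the $N_{\mA,\mB}(\epsilon)$ functions $|\FT\varphi_k(\mB\fq)|^2$ in~\eqref{eq:s} has integral $(2\pi)^N/|\mB|$. Add these integrals and divide by $m(\mA P)=|\mA|\,m(P)$.
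\end{proof}

\begin{proof}[Proof of Lemma~\ref{l2}]
The range and the null space of $\prE$ are orthogonal and invariant under $\Op$. We have $\epsilon\le\Op\le1$ on the first and $0\le\Op\le\epsilon$ on the second. The components of $e_\fq$ in these subspaces have squared norms $s$ and $1-s$, so
\begin{equation}
\epsilon s\le a\le s+\epsilon(1-s).
\end{equation}
It follows that
\begin{equation}
0\le s\le\frac{a}{\epsilon},\qquad 0\le1-s\le\frac{1-a}{1-\epsilon}.
\end{equation}
Use the first bound when $\fq\notin Q$ and the second when $\fq\in Q$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l3}]
For any $\fv\in\R^N$ and $t>0$, condition~\eqref{eq:cond} applied to the point $t\fv$ shows that $(\mB\tp\mA)^{-1}\fv$ eventually has length at most $1/t$. Hence the matrix $(\mB\tp\mA)^{-1}$ tends to zero, and so does its transpose $\mL=(\mA\tp\mB)^{-1}$.

By Parseval's theorem, the function
\begin{equation}
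\kappa(\fv)=\frac{|\FT\one_P(\fv)|^2}{(2\pi)^N m(P)}
\end{equation}
is a probability density. It does not depend on $\mA$ or $\mB$. The scaling and modulation rules of the Fourier transform give
\begin{equation}
(2\pi)^{-N}|\FT e_\fq(\fu)|^2=|\mA|\,\kappa\bigl(\mA\tp(\fu-\mB\fq)\bigr).
\end{equation}
Integrating over $\fu\in\mB Q$, with the substitution $\fu=\mB(\fq+\mL\fv)$, we obtain
\begin{equation}
a(\fq)=\int_{\R^N}\kappa(\fv)\,\one_Q(\fq+\mL\fv)\,d\fv .
\end{equation}
Since $\kappa$ has integral one, Tonelli's theorem yields
\begin{equation}
\|a-\one_Q\|_{L^1}\le\int_{\R^N}\kappa(\fv)\,\|\one_Q(\cdot+\mL\fv)-\one_Q\|_{L^1}\,d\fv .
\label{eq:fejer}
\end{equation}
The norm under the integral is at most $2m(Q)$. It tends to zero for every $\fv$, because $\mL\fv\to0$ and translation is continuous in $L^1$. The lemma follows by dominated convergence.
\end{proof}

\begin{rmk}
Compactness of $\Op$ was not used. With $N_{\mA,\mB}(\epsilon)$ read as the rank of $\prE$, the proof of Lemma~\ref{l1} only adds nonnegative terms, and is valid even if there are infinitely many. Lemma~\ref{l2} and~\eqref{eq:fejer} show that $s$ is integrable. The rank is therefore finite, and equals the number of eigenvalues in $[\epsilon,1]$.
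\end{rmk}

\end{document}
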